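# FedSPM Can Oscillate Forever: A Sharp Stability Threshold for Balanced Two-Component Mixtures with Fixed Encoders

Claude

*Autonomous unpublished manuscript*

## Abstract

FedSPM learns a federated routing model by combining exact EM updates of mixing weights with local SGD on a dual empirical likelihood. Its $O(1/\sqrt T)$ guarantee requires two surrogate errors to be small. We show that this requirement can fail even when the model fits the data exactly, and we locate the onset of instability. The encoder and predictive distributions are fixed throughout. At a nondegenerate optimum with two equally weighted components per client, let $\kappa$ bound the fraction of missing information about the weights, and let $B$ bound the norm of the mean feature of the ambiguous samples. If $\kappa(1+\sqrt{1+B^2})<2$, runs started nearby converge in mean square at rate $O(1/\sqrt T)$, up to a common shift of the tilts, with no assumption on the surrogate errors. Whenever $\kappa(1+\sqrt{1+B^2})>2$, we construct a two-client dataset on which, for every momentum, number of local steps and sufficiently small step size, almost no full-batch run converges to a global optimum. Full-batch runs from an open set move forever, with gradient norm and excess routing loss bounded away from zero.

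## 1 Introduction

Federated learning (FL) fits a model to data that remain with separate clients. In routing-prediction FL [2], the server also learns which client should answer each query. FedSPM, proposed by Wang, Li, Yang and Zhang [1], extends this approach to clients with latent subpopulations. Each client is modeled as a mixture of exponential tilts of one unknown baseline, which is profiled out by empirical likelihood (EL).

The resulting objective is expensive to evaluate. FedSPM therefore updates the mixing weights exactly and trains the tilts by local SGD on a dual surrogate. Theorem 1 of [1] gives an $O(1/\sqrt T)$ stationarity rate, plus two error terms that measure the mismatch between the objective and the surrogate.

However, these terms are controlled only by assumption, with support from experiments. One might expect them to vanish at least near a nondegenerate optimum. This leads to our question: *when does a nondegenerate optimum attract FedSPM, and what can happen when it does not?*

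Existing EM theory does not answer it. For normalized mixtures, a partial M-step still increases the likelihood [3]. This ascent property underlies guarantees for federated EM [4] and for fast weight updates combined with small gradient steps [5]. The failures exhibited in [6] are bad local maxima, which are stationary points. For density ratio mixtures, monotonicity is known with an exact M-step [7]. Attractors without stationary points are known in min-max optimization [8]. We show that such behavior also arises in FedSPM, although it is designed to maximize a single likelihood.

With the encoder and predictive distributions fixed, our contributions are as follows:

- We introduce a feedback index $\omega$. For any number of clients and components, $\omega<1$ gives local convergence to a nondegenerate optimum, up to shifts, without either bridge assumption of [1].
- We show that the constant $1$ is optimal. For every pair $(\kappa,B)$ beyond the threshold, we construct a balanced two-component instance with an unstable global optimum and a trapping region that contains no stationary point.
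- On this instance, the function-value error term in the bound of [1] has constant order and matches the average squared gradient. That term cannot be removed.

## 2 Method

**Problem Formulation.** Client $i\in[m]$ holds $n_i$ samples $(x_{ij},y_{ij})$. Put $n=\sum_i n_i$ and $\rho_i=n_i/n$, and let $\mathbb E_i$ denote the average over client $i$. The analysis in [1] concerns the density ratio block. We accordingly fix positive predictive distributions $P_{ic}(y\mid x)$, and we also fix a shared encoder $h$.

Component $c\in[C]$ of client $i$ has weight $\pi_{ic}$ and log density ratio
$$z_{ic}(x)=\gamma_{ic}+\xi_{ic}^\top h(x).$$
Write $\phi_{ic}=(\gamma_{ic},\xi_{ic})$ and $\zeta=(\pi,\phi)$. The negative profile log-EL per sample is
$$F(\zeta)=-\frac1n\sup_r\sum_{i,j}\log r_{ij}-\sum_i\rho_i\mathbb E_i\log\sum_c\pi_{ic}e^{z_{ic}}P_{ic}.$$
The supremum is over probability measures $G=\sum r_{ij}\delta_{x_{ij}}$ with $\int e^{z_{ic}}dG=1$ for all $i,c$. If there are none, $F=+\infty$.

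### 2.1 Federated EM and Its Guarantee

Round $t$ computes responsibilities $w^{(t)}_{ic}\propto\pi_{ic}e^{z_{ic}}P_{ic}$ at $\zeta^{(t)}$ and sets
$$\pi^{(t+1)}_{ic}=\mathbb E_iw^{(t)}_{ic}.\tag{1}$$
The local surrogates are
$$\tilde f^{(t)}_i(\phi)=\mathbb E_i\Big[\log\sum_{i',c}\rho_{i'}\pi^{(t+1)}_{i'c}e^{z_{i'c}}-\sum_cw^{(t)}_{ic}z_{ic}\Big],\qquad \tilde f^{(t)}=\sum_i\rho_i\tilde f_i^{(t)}.$$
Each client takes $E$ steps with learning rate $\eta$ and momentum $\mu\in[0,1)$, and the server averages. With $\mu_{e,s}=(1-\mu^{e-s})/(1-\mu)$, this reads
$$\phi_{i,e}=\phi^{(t)}-\eta\sum_{s<e}\mu_{e,s}\tilde g_{i,s},\qquad\phi^{(t+1)}=\sum_i\rho_i\phi_{i,E}.\tag{2}$$
Here $\tilde g_{i,s}$ is the gradient of $\tilde f_i^{(t)}$ at $\phi_{i,s}$, computed on the full batch or on a fresh uniform minibatch. The *effective step size* is $\alpha=\eta\sum_{s<E}\mu_{E,s}$.

The exact M-step objective is
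$$f^{(t)}(\phi)=-\frac1n\sup_r\sum_{i,j}\log r_{ij}-\sum_i\rho_i\mathbb E_i\sum_cw^{(t)}_{ic}z_{ic}.$$
Assumptions 1–3 of [1] are smoothness, bounded variance and bounded heterogeneity. They hold here because the per-sample gradients and Hessians of the surrogates are bounded. Assumptions 4 and 5 are the bridges
$$\mathbb E\|\nabla f^{(t)}(\phi^{(t)})\|^2\le\Gamma_2\,\mathbb E\|\nabla\tilde f^{(t)}(\phi^{(t)})\|^2+\varepsilon^{(t)},$$
$$\mathbb E[f^{(t)}(\phi^{(t+1)})-f^{(t)}(\phi^{(t)})]\le\mathbb E[\tilde f^{(t)}(\phi^{(t+1)})-\tilde f^{(t)}(\phi^{(t)})]+\delta^{(t)},$$
with $\varepsilon^{(t)},\delta^{(t)}\ge0$. Put $\bar\delta_T=T^{-1/2}\sum_{t<T}\delta^{(t)}$ and $\bar\varepsilon_T=T^{-1}\sum_{t<T}\varepsilon^{(t)}$. For fixed $E,\mu$ and $\eta=\Theta(T^{-1/2})$, Theorem 1 of [1] gives
$$\frac1T\sum_{t<T}\mathbb E\|\nabla_\phi F(\zeta^{(t)})\|^2=O\big(T^{-1/2}+\bar\delta_T+\bar\varepsilon_T\big).\tag{3}$$

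### 2.2 Weight Feedback

The log-likelihood of the client and label given the query is
$$\mathcal L(\zeta)=\sum_i\rho_i\mathbb E_i\log\frac{\rho_i\sum_c\pi_{ic}e^{z_{ic}}P_{ic}}{\sum_{i',c}\rho_{i'}\pi_{i'c}e^{z_{i'c}}}.$$
When (1) leaves the weights unchanged, $-\nabla\tilde f^{(t)}(\phi^{(t)})=\nabla_\phi\mathcal L(\zeta^{(t)})$.

A *shift* adds one vector to every $\phi_{ic}$. It changes neither routing, prediction, $\mathcal L$, nor the increments of the algorithm. The increments of $\phi$ lie in $\mathcal V=\{v:\sum_{i,c}v_{ic}=0\}$. We therefore use
$$\operatorname{dist}(\zeta,\zeta')=\|\pi-\pi'\|+\|\operatorname{proj}_{\mathcal V}(\phi-\phi')\|.$$

Call $\zeta^*$ *regular* if its weights are positive and fixed by (1), $\nabla_\phi\mathcal L(\zeta^*)=0$, and $H=-\nabla^2_\phi\mathcal L(\zeta^*)$ is positive definite on $\mathcal V$. At such a point, define the *feedback matrix* and *feedback index* by
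$$(Jv)_{ic}=\big(v^\top\nabla_\phi\log\mathbb E_iw_{ic},\ 0\big),\qquad\omega=\max_{\|v\|=1}v^\top Jv.$$
Thus $Jv$ is the change in log weights caused by a change $v$ in the tilts, placed in the intercept coordinates.

For two components, labeled $\pm$, put
$$\kappa_i=\frac{\mathbb E_i[w_{i+}w_{i-}]}{\pi_{i+}\pi_{i-}},\qquad\bar h_i=\frac{\mathbb E_i[w_{i+}w_{i-}h]}{\mathbb E_i[w_{i+}w_{i-}]}.$$
Here $\kappa_i$ is the classical fraction of missing information [3] for the weight of client $i$, and $\bar h_i$ is the mean feature of its ambiguous samples.

The block of $J$ for client $i$ is $\kappa_i\mathbf a\mathbf b^\top$, with $\mathbf a=(\pi_{i-},0,-\pi_{i+},0)$ and $\mathbf b=(1,\bar h_i,-1,-\bar h_i)$. The largest eigenvalue of its symmetric part is $\kappa_i(\mathbf a^\top\mathbf b+\|\mathbf a\|\|\mathbf b\|)/2$. For equal weights, this gives
$$\omega=\max_i\frac{\kappa_i}2\Big(1+\sqrt{1+\|\bar h_i\|^2}\Big).\tag{4}$$

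### 2.3 Convergence Analysis

Both theorems concern the fixed-encoder setting above. Their constants depend on the instance, but not on $\eta$, $E$, $\mu$ or the batch size.

**Theorem 1 (Below the threshold).** Let $m$ and $C$ be arbitrary, and let $\zeta^*$ be regular with $\omega<1$. There are $c_0,\alpha_0,A>0$ such that, if $\operatorname{dist}(\zeta^{(0)},\zeta^*)\le c_0$ and $0<\alpha\le\alpha_0$, then for all $t$,
$$\mathbb E\min\{1,\operatorname{dist}(\zeta^{(t)},\zeta^*)^2\}+\mathbb E\|\nabla\tilde f^{(t)}(\phi^{(t)})\|^2\le A\big(e^{-c_0\alpha t}+\alpha+te^{-c_0/\alpha}\big).$$
For $\alpha=\Theta(T^{-1/2})$, both the value at $t=T$ and the average over $t<T$ are $O(T^{-1/2})$.

**Theorem 2 (Above the threshold).** Let $\kappa\in(0,1)$ and $B>0$ satisfy
$$\kappa\big(1+\sqrt{1+B^2}\big)>2.\tag{5}$$
There is a finite dataset with $m=C=2$, binary labels, uniform predictive distributions and features in $\mathbb R^3$, for which the following holds.

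**(a)** The model fits the data exactly at a regular global minimizer $\zeta^*$ of $F$. Every other global minimizer differs from it by a shift and a relabeling of components. The weights of $\zeta^*$ equal $1/2$, with $\kappa_i\le\kappa$ and $\|\bar h_i\|\le B$. If $B\ge\sqrt3$, every feature vector has norm at most $B$.

Moreover, there are $c_0,\alpha_0,t_0,A>0$ and a nonempty open set $\mathcal U$ of initializations such that the following hold whenever $0<\alpha\le\alpha_0$.

**(b)** With full batches, Lebesgue-almost every initialization satisfies
$$\limsup_{t\to\infty}\operatorname{dist}(\zeta^{(t)},\arg\min F)\ge c_0.$$

**(c)** With full batches and $\zeta^{(0)}\in\mathcal U$, the iterates stay in a fixed compact set near which $F$ is finite and smooth. For every $t\ge t_0$, we have $\|\phi^{(t+1)}-\phi^{(t)}\|\ge c_0\alpha$ and
$$\min\Big\{\|\nabla_\phi F(\zeta^{(t)})\|,\ \|\nabla\tilde f^{(t)}(\phi^{(t)})\|,\ F(\zeta^{(t)})-F(\zeta^*),\ \mathcal L(\zeta^*)-\mathcal L(\zeta^{(t)})\Big\}\ge c_0.\tag{6}$$

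**(d)** With minibatches and $\zeta^{(0)}\in\mathcal U$, (6) holds for all $t_0\le t\le T$ with probability at least $1-ATe^{-c_0/\alpha}$.

For balanced two-component mixtures with features of norm at most $B$, where $B\ge\sqrt3$, the critical fraction of missing information is therefore exactly
$$\frac{2}{1+\sqrt{1+B^2}}.$$
This is about $0.18$ at $B=10$ and tends to zero as $B$ grows.

**Corollary 1 (The bridge term is necessary).** Run full-batch FedSPM on this dataset from $\mathcal U$, with fixed $E,\mu$ and $\eta=\Theta(T^{-1/2})$. For large $T$, Assumptions 1–4 of [1] hold with fixed constants and $\bar\varepsilon_T=O(1/T)$. The left side of (3) and the smallest admissible $\bar\delta_T$ are both $\Theta(1)$.

**Remark 1 (Shifts do not help).** The last quantity in (6) is the excess routing log-loss. It is shift invariant, so no common renormalization of the output removes the failure.

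**Remark 2 (Centering).** In our example $\bar h_1=\bar h_2$. Replacing $h$ by $h-\bar h_1$ leaves the statistical model unchanged but gives $\omega=\kappa_1<1$. The same optimum then attracts FedSPM.

The proofs are in App. B.

## 3 Construction of the Dataset

**Parameters.** Condition (5) is equivalent to $\kappa^2B^2>4(1-\kappa)$. When $B\ge\sqrt3$, it also implies $\kappa B^2>2$. Decrease $\kappa$ and $B$ slightly, preserving these strict inequalities and making $\kappa$ rational. From now on, these letters denote the decreased values.

Put $k=\kappa/(1-\kappa)$. At $a=-2/(\kappa B)$, the quadratic $1+a^2+k(1+Ba)$ equals $4/(\kappa B)^2-1/(1-\kappa)<0$. Choose distinct $a_1,a_2$ near this point, so that
$$1+a_j^2+k(1+Ba_j)<0,\qquad j=1,2.\tag{7}$$
If $\kappa B^2>2$, choose them with $|a_j|<B$.

**Pooled distribution.** Inputs are $x=(x_0,x_1,x_2)$, and the encoder is $h(x)=(x_0,\beta x_1,\beta x_2)$. We will choose a large integer $N$, then a large $R$ with $e^{R/4}$ an integer, and finally a small $\beta>0$. Let $\nu$ spread each mass below uniformly over its set. Signs vary independently, and masses add where sets overlap.

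| Set | Points | Mass | Role |
|---|---|---|---|
| $\mathsf A$ | $(B,0,0)$ | $\kappa$ | ambiguous samples |
| $\mathsf I$ | $(a_j,\pm1,\pm1)$, $j=1,2$ | $1-\kappa-2/N-e^{-R}$ | routing signal |
| $\mathsf P$ | $(0,\pm N^2,\pm N^2)$ | $1/N$ | pins four auxiliary directions |
| $\mathsf W$ | $(0,\pm1,\pm\frac12)$, $(0,\pm\frac12,\pm1)$ | $1/N$ | confines the other two |
| $\mathsf G$ | $\{0,\pm\frac14,\pm\frac12,\pm\frac34,\pm1\}^3$ | $e^{-R}$ | identifiability |

**Clients.** The two clients have equal size and empirical feature distributions
$$P_i(x)=\frac{2\cosh(Rx_i)}{\cosh(Rx_1)+\cosh(Rx_2)}\,\nu(x).$$
These sum to one by symmetry and have rational masses, so a finite dataset realizes them.

Every sample appears once with each label, and $P_{ic}(y\mid x)=1/2$. The responsibilities then ignore the label, so the uniform predictor solves the supervised M-step in every round. Training that block with full batches from zero prediction heads would give the same trajectory.

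**True parameter.** Let $G\propto\nu/(\cosh Rx_1+\cosh Rx_2)$, and set
$$\pi^*_{ic}=\tfrac12,\qquad z^*_{ic}(x)=\gamma^*+cRx_i,\qquad e^{\gamma^*}=\int\frac{2\,d\nu}{\cosh Rx_1+\cosh Rx_2}\in[\kappa,1],$$
for $c=\pm1$. Each $e^{z^*_{ic}}G$ is a probability measure, and $P_i=\sum_c\pi^*_{ic}e^{z^*_{ic}}G$.

**Mechanism.** Suppose component $+$ has a slightly larger $x_0$-slope than component $-$. The ambiguous samples at $x_0=B$ then lean toward $+$, and (1) raises its weight. This makes its logit too high at $x_0=a_j<0$. The gradient step lowers that logit partly by increasing the slope again. Inequality (7) says that this loop outweighs the direct restoring force.

## 4 Conclusion

With a fixed encoder and predictor, $\omega<1$ guarantees that a regular optimum attracts FedSPM, and no larger constant does. Beyond the threshold, the algorithm can keep moving indefinitely on exactly fitted data. This is consistent with the conditional bound of [1] and shows that its function-value term is needed.

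Several limits remain. Theorem 1 is local and holds up to shifts, so it does not bound the shift-dependent gradient of $F$. The constants in Theorem 2 are not explicit, and we do not claim that its orbits are periodic. The boundary case $\omega=1$ and the effect of training the encoder remain open.

## A Related Work on Dual EL and Stability

The density ratio model is due to Anderson [9] and EL to Owen [10]. The dual EL has the same optimum as the profile EL in the two-sample model [11], but this does not control the path of an inexact algorithm. The methods of [7, 12] optimize a single intercept that absorbs the log weight. FedSPM carries the two separately between rounds, which creates the feedback studied here.

Our proofs adapt four classical tools: two-time-scale averaging [13], stability of a matrix product under a positive definite symmetric part [14], logarithmic Lyapunov functions for repelling sets [15], and the null-set argument for unstable points [16]. To our knowledge, the threshold and the construction are new.

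## B Mathematical Details

The proof has four steps. Lemma 1 reduces the algorithm to a vector field in which the weights have equilibrated. Lemma 2 establishes the statistical properties of the dataset. Lemmas 3 and 4 build a trapping region, first for a limiting field and then for the actual one. Lemma 5 shows that $F$ is smooth there.

### B.1 Additional Notations

The letters $A$ and $\lambda$ denote positive constants that may change between lines. Except when evaluating $F$, shift invariance lets us take $\phi\in\phi^*+\mathcal V$.

**Traps.** Write the weights in smooth coordinates $u$, and write (1) as $u\mapsto U(\phi,u)$. Let $\mathcal K=\{\phi:g_j(\phi)\le0\text{ for all }j\}$ be compact, with finitely many smooth $g_j$. Let $\mathcal B$ be a closed ball of weight coordinates in some norm. Call $\mathcal K$ a *trap* if:

- **(T1)** For some $\theta\in(0,1)$ and all $\phi$ near $\mathcal K$, the map $U(\phi,\cdot)$ is a $\theta$-contraction of $\mathcal B$ into its interior. Its fixed point $\bar u(\phi)$ is then smooth.
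- **(T2)** The field $X(\phi)=\nabla_\phi\mathcal L(u,\phi)|_{u=\bar u(\phi)}$ satisfies $\nabla g_j^\top X<0$ on $\mathcal K\cap\{g_j=0\}$ for every $j$.

A dot denotes differentiation along the field under discussion.

**Coordinates for the dataset.** Put $e=e(x_0)=(1,x_0)$ and $x'=(x_1,x_2)$. Parametrize $\phi^*+\mathcal V$ by $p=(S,D_1,D_2)$ and $q=(s,d_1,d_2)$ in $(\mathbb R^2)^3$ through
$$z_{ic}=z^*_{ic}+\tfrac{(-1)^{i-1}}2(S^\top e+s^\top x')+c\,(D_i^\top e+d_i^\top x').$$
Use the norm $\|p\|^2=\|S\|^2+2\|D_1\|^2+2\|D_2\|^2$, and likewise for $q$. Set $\pi_{ic}=e^{cu_i}/(2\cosh u_i)$ and
$$\tilde D_i=D_i+(u_i,0),\qquad\tilde S=S+\Big(\log\frac{\cosh u_2}{\cosh u_1},0\Big),\qquad y_i=Rx_i+\tilde D_i^\top e+d_i^\top x'.$$
Then $\tau_i:=w_{i+}-w_{i-}=\tanh y_i$ and $U_i=\operatorname{artanh}\mathbb E_i\tau_i$. The routing log odds of client 1 are
$$\Lambda=\tilde S^\top e+s^\top x'+\log\cosh y_1-\log\cosh y_2.$$
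Let $\Lambda^*$ be their value at $\zeta^*$. Define the residual $\mathsf r=\frac12\tanh(\Lambda^*/2)-\frac12\tanh(\Lambda/2)$. Since $\nabla_\phi\mathcal L=\int\mathsf r\,\nabla_\phi\Lambda\,d\nu$, the field $X$ is
$$\dot p=\int\mathsf r\,\big(e,\ \tfrac12\tau_1e,\ -\tfrac12\tau_2e\big)\,d\nu,\qquad\dot q=\beta^2\int\mathsf r\,\big(x',\ \tfrac12\tau_1x',\ -\tfrac12\tau_2x'\big)\,d\nu.\tag{8}$$
In these coordinates, $\beta$ enters only through the displayed factor.

On $\mathsf I\cup\mathsf P\cup\mathsf W$, put $\sigma_i=\operatorname{sign}x_i$ and
$$b(x)=(\tilde S+\sigma_1\tilde D_1-\sigma_2\tilde D_2)^\top e,\qquad\ell_x(q)=(s+\sigma_1d_1-\sigma_2d_2)^\top x'.$$
There $|x_i|\ge1/2$. So for fixed $N$ and bounded $(p,q,u)$,
$$\tau_i=\sigma_i+O(e^{-R}),\qquad\Lambda-\Lambda^*=b(x)+\ell_x(q)+O(e^{-R}),\tag{9}$$
with errors in the $C^1$ norm. Also $\Lambda^*=0$ on $\mathsf A\cup\mathsf I\cup\mathsf P$, and $\Lambda^*=\pm R/2+O(e^{-R})$ on $\mathsf W$.

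**The limiting field.** Define $X^0(p)$ by the first formula of (8), with mass $\kappa$ on $\mathsf A$ and mass $1-\kappa$ spread uniformly on $\mathsf I$. On $\mathsf I$, use $\tau_i=\sigma_i$ and $\Lambda=b$. On $\mathsf A$, use the exact formulas, which involve neither $R$ nor $q$. Take $u_i$ to solve
$$u_i=\operatorname{artanh}\big(\kappa\tanh(u_i+D_i^\top e(B))\big).\tag{10}$$
The right side is a $\kappa$-contraction in $u_i$. The solution is therefore unique, smooth and bounded, and its linearization at $D_i=0$ is $kD_i^\top e(B)$.

### B.2 Key Lemmas

**Lemma 1 (Tracking).** Let $\mathcal K$ be a trap, and let $\mathcal K'$ be a compact set on which every $g_j<0$. Fix a sufficiently small $\varsigma>0$. For all small $\alpha$ and $(\phi^{(0)},u^{(0)})\in\mathcal K'\times\mathcal B$, there is a process $Z^{(t)}$, equal to zero for full batches, with
$$\mathbb E\|Z^{(t)}\|^2\le A\alpha,\qquad\mathbb P\big(\max_{s\le t}\|Z^{(s)}\|>\varsigma\big)\le Ate^{-\lambda\varsigma^2/\alpha}.$$
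Outside this last event, $\hat\phi^{(t)}=\phi^{(t)}-Z^{(t)}$ lies in $\mathcal K$, $u^{(t)}$ lies in $\mathcal B$, and
$$\|u^{(t)}-\bar u(\phi^{(t)})\|\le A(\theta^t+\alpha),\tag{11}$$
$$\hat\phi^{(t+1)}=\hat\phi^{(t)}+\alpha X(\hat\phi^{(t)})+\alpha\,O\big(\theta^t+\alpha+\|Z^{(t)}\|\big).\tag{12}$$

*Proof.* Per-sample gradients are bounded and Lipschitz, and $\eta\sum_{s<e}\mu_{e,s}\le\alpha$. Hence every local iterate is within $O(\alpha)$ of $\phi^{(t)}$, and
$$\phi^{(t+1)}=\phi^{(t)}-\alpha\nabla\tilde f^{(t)}(\phi^{(t)})+\alpha\chi^{(t)}+O(\alpha^2).\tag{13}$$
Here $-\chi^{(t)}$ is a convex combination of minibatch errors, so $\chi^{(t)}$ is a bounded martingale difference. All bounds are uniform in $E$ and $\mu$.

Set $Z^{(0)}=0$ and $Z^{(t+1)}=(1-\alpha)Z^{(t)}+\alpha\chi^{(t)}$. The squared coefficients of the $\chi^{(s)}$ in $Z^{(t)}$ sum to at most $\alpha$. Orthogonality gives the moment bound. Azuma's inequality and a union bound give the tail bound.

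Now argue by induction on $t$. While $\hat\phi$ remains in $\mathcal K$, (T1) gives
$$\|u^{(t+1)}-\bar u(\phi^{(t+1)})\|\le\theta\|u^{(t)}-\bar u(\phi^{(t)})\|+O(\alpha),$$
which proves (11). The vector $-\nabla\tilde f^{(t)}(\phi^{(t)})$ is smooth in $(u^{(t)},\phi^{(t)})$ and equals $X(\phi^{(t)})$ when $u^{(t)}=\bar u(\phi^{(t)})$. Subtracting the recursion for $Z$ from (13) gives (12).

By compactness, there is $\lambda>0$ such that $\nabla g_j^\top X\le-\lambda$ on $\mathcal K\cap\{g_j\ge-\lambda\}$. Take $\varsigma$ and $\alpha$ small. After a fixed number $t_1$ of rounds, (12) decreases every $g_j$ whose value is at least $-\lambda$. A step of size $O(\alpha)$ cannot make any other $g_j$ positive. The first $t_1$ rounds move only $O(\alpha t_1)$ from $\mathcal K'$. Thus $\hat\phi$ remains in $\mathcal K$. ∎

**Lemma 2 (Identifiability).** For the dataset of Section 3, $\zeta^*$ is regular, and for every $\zeta$,
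$$F(\zeta)-F(\zeta^*)\ge\mathcal L(\zeta^*)-\mathcal L(\zeta)\ge0.\tag{14}$$
Every minimizer of $F$ equals $\zeta^*$ up to a shift and relabeling.

*Proof.* Put $L_i=\sum_c\pi_{ic}e^{z_{ic}}$. Optimal EL masses are equal on tied observations, so
$$F(\zeta)-F(\zeta^*)=\inf_G\tfrac12\sum_i\mathrm{KL}(P_i\,\|\,L_iG),$$
where $G$ ranges over feasible baselines. By the chain rule, this is at least the average divergence between the conditional laws of the client given $x$. That divergence is $\mathcal L(\zeta^*)-\mathcal L(\zeta)$, which proves (14).

A nonzero real function $\sum_jp_j(t)e^{\lambda_jt}$, with polynomial $p_j$, has fewer than $\sum_j(1+\deg p_j)$ real zeros [17]. At a minimizer, $L_iG=P_i$ for some $G$, so
$$L_1(x)\cosh Rx_2=L_2(x)\cosh Rx_1\quad\text{on }\mathsf G.$$
This identity has at most eight exponential terms, and the grid has nine points per axis. Applying the zero bound one coordinate at a time extends it to $\mathbb R^3$.

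Let $\Sigma_i$ be the convex hull of the exponent vectors of $L_i$, which is a segment or a point. Let $\Sigma_i^*$ be the corresponding segment for $\cosh Rx_i$. All coefficients that occur are positive, so $\Sigma_1+\Sigma_2^*=\Sigma_2+\Sigma_1^*$. This set is a parallelogram with sides parallel to $\Sigma_1^*$ and $\Sigma_2^*$. Hence $\Sigma_i=\Sigma_i^*+v$ for a common $v$. Comparing vertex coefficients shows that all four $\pi_{ic}e^{\gamma_{ic}}$ are equal. The responsibilities therefore agree with those of $\zeta^*$ after relabeling. It follows that $\pi_{ic}=\int w_{ic}\,dP_i=1/2$, which proves uniqueness.

At $\zeta^*$, symmetry fixes the weights and $\mathsf r=0$. Thus $H$ is a positive combination of the matrices $\nabla\Lambda(x)\nabla\Lambda(x)^\top$. A null vector in $\mathcal V$ gives affine functions with
$$l_0+l_1\tanh Rx_1-l_2\tanh Rx_2=0\quad\text{on }\mathsf G.$$
Multiply by $\cosh Rx_1\cosh Rx_2$ and extend to $\mathbb R^3$ by the zero bound. The coefficient of $e^{R(\sigma_1x_1+\sigma_2x_2)}$ gives $l_0+\sigma_1l_1-\sigma_2l_2=0$ for all signs. So the null vector is zero. ∎

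**Lemma 3 (Limiting trap).** The field $X^0$ vanishes only at $0$, where its Jacobian has an eigenvalue with positive real part. There are $M_0,K,\varrho>0$ and a positive definite quadratic form $V$ in $D=(D_1,D_2)$ such that $X^0$ points strictly inward on both faces of
$$\mathcal K_0=\{p:\ \|p\|\le M_0,\ \ V(D)\ge\varrho e^{K\|S\|^2}\}.$$
Some points satisfy both inequalities strictly, and $0\notin\mathcal K_0$.

*Proof.* All integrals here use the limiting masses, and $\mathsf r=-\frac12\tanh(\Lambda/2)$.

*Zeros.* Suppose $X^0(p)=0$. Choose $\lambda_i>0$ with $\lambda_iy_i\tanh y_i=\log\cosh y_i$ at $\mathsf A$. Then
$$0=\int\tanh(\Lambda/2)\,\big(\tilde S+\lambda_1\tau_1\tilde D_1-\lambda_2\tau_2\tilde D_2\big)^\top e.$$
At $\mathsf A$, the integrand is $\Lambda\tanh(\Lambda/2)\ge0$. On the four points with $x_0=a_j$, write $\Lambda=b_0+\sigma_1b_1+\sigma_2b_2$. Each of the sums
$$\sum_\sigma b_0\tanh(\Lambda/2),\qquad\sum_\sigma\sigma_ib_i\tanh(\Lambda/2)\quad(i=1,2)$$
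is nonnegative and vanishes only if its coefficient $b_0$ or $b_i$ does. To see this, pair $\sigma$ with $-\sigma$ in the first sum, and flip $\sigma_i$ in the others. Since $a_1\ne a_2$, we get $\tilde S=\tilde D_1=\tilde D_2=0$. Then (10) gives $u=0$, so $p=0$.

*Outer face.* Both $u$ and $y\tanh y-\log\cosh y$ are bounded. Hence
$$\langle p,X^0(p)\rangle=-\tfrac12\int\tanh(\Lambda/2)\,(\Lambda+O(1))\le-\tfrac12\int|\Lambda|+O(1).$$
The points of $\mathsf I$ give $\int|\Lambda|\ge\lambda\|p\|-A$. So the field points inward for large $M_0$.

*Inner face.* If $D=0$, then $u=0$ and $\dot D=0$ by symmetry. In that case $S^\top\dot S\le-\lambda\|S\|^2$ on the ball $\|p\|\le M_0$. Smoothness and linearization at $0$ now give, on the whole ball,
$$S^\top\dot S\le-\lambda\|S\|^2+A\|D\|,\qquad\dot D_i=\mathsf MD_i+O(\|p\|\|D\|),$$
where
$$\mathsf M=-\frac{1-\kappa}{16}\sum_{j=1}^2e(a_j)\big(e(a_j)+ke(B)\big)^\top.$$
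The residual at $\mathsf A$ contributes to $\dot D$ only at second order. By (7), $\operatorname{tr}\mathsf M>0$. Also
$$\det\mathsf M=\Big(\frac{1-\kappa}{16}\Big)^2(1+k)(a_1-a_2)^2>0.$$
Both eigenvalues of $\mathsf M$ thus have positive real part. They are eigenvalues of the block triangular Jacobian of $X^0$ at $0$.

The Lyapunov equation gives a positive definite $V$ with $\dot V\ge\lambda V$ along $\dot D_i=\mathsf MD_i$. Along $X^0$, for $D\ne0$,
$$\frac d{dt}\big(\log V-K\|S\|^2\big)\ge\lambda-A\|S\|+2K\lambda\|S\|^2-A(1+K)\|D\|.$$
For $K\ge A^2/(4\lambda^2)$, the first three terms sum to at least $\lambda/2$. On the inner face, $V(D)\le\varrho e^{KM_0^2}$. For small $\varrho$, the derivative is therefore positive there, and the two inequalities are strictly feasible. ∎

On $\mathsf I$, the form $\ell_x$ depends only on the signs:
$$\ell_\sigma(q)=s^\top\sigma+d_{11}-d_{22}+\sigma_1\sigma_2(d_{12}-d_{21}).$$
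The common kernel of these forms is $\{s=0,\ d_{11}=d_{22},\ d_{12}=d_{21}\}$. Write $q=q'+q''$, with $q''$ in this kernel and $q'$ orthogonal to it.

**Lemma 4 (Trap for the dataset).** There are $M_1,M_2>0$ and $N$ such that, for all large $R$ and every $\beta>0$,
$$\mathcal K=\{p\in\mathcal K_0,\ \|q'\|\le M_1,\ \|q''\|\le M_2\}$$
is a trap with $\mathcal B=\{u:|\tanh u_i|\le(1+\kappa)/2\}$, and $X\ne0$ on $\mathcal K$. If $\beta$ is then small enough, the Jacobian $X'(\phi^*)$ has an eigenvalue with positive real part.

*Proof.* Terms $o(1)$ refer to $R\to\infty$ with the other parameters fixed.

*Weights.* Each $P_i$ is invariant under sign changes. By (9),
$$\mathbb E_i\tau_i=\kappa\tanh(u_i+D_i^\top e(B))+O(e^{-R})$$
in $C^1$ on bounded sets. So (T1) holds on any fixed bounded set of $(p,q)$ for large $R$, and $\bar u$ converges in $C^1$ to the solution of (10).

*Faces of $\mathcal K_0$.* On $\mathsf I$, $\ell_x(q)=\ell_x(q')$. The sets $\mathsf P$ and $\mathsf W$ have total mass $2/N$, and the integrand of $\dot p$ is uniformly bounded on them. Thus
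$$\dot p=X^0(p)+O(M_1)+O(1/N)+o(1),$$
with $O$-constants independent of $M_2$ and $N$. Fix $M_1\le1$ small. For large $N$ and $R$, Lemma 3 shows that $\dot p$ is nonzero on $\mathcal K$ and points strictly inward on both faces.

*The face $\|q'\|=M_1$.* Consider $\beta^{-2}\langle q',\dot q\rangle$. The point $\mathsf A$ contributes zero, and $\mathsf I$, $\mathsf W$, $\mathsf G$ contribute at most $AM_1$. For bounded $b$, we have $y\tanh((y+b)/2)\ge|y|-A$. Up to $o(1)$, the contribution of $\mathsf P$ is therefore
$$-\frac1{8N}\sum_\sigma N^2\ell_\sigma(q')\tanh\frac{N^2\ell_\sigma(q')+b}2\le-\frac N8\sum_\sigma|\ell_\sigma(q')|+\frac AN\le-\lambda NM_1+\frac AN.$$
The total is negative for large $N$, and this choice does not depend on $M_2$.

*The face $\|q''\|=M_2$.* Now $\ell_x(q'')=0$ on $\mathsf I\cup\mathsf P$. All sets other than $\mathsf W$ thus contribute $O(e^{-R})$ to $\beta^{-2}\langle q'',\dot q\rangle$. At a point of $\mathsf W$ with $\Lambda^*=\pm R/2+o(1)$,
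$$e^{R/2}\mathsf r=\pm\big(e^{\mp(b+\ell_x(q))}-1\big)+o(1).$$
With the same sign, put $l_x=\pm\ell_x(q'')$ and $b_x'=\pm(b+\ell_x(q'))$. Then
$$\beta^{-2}e^{R/2}\langle q'',\dot q\rangle=\frac1{8N}\sum_{x\in\mathsf W}l_x\big(e^{-l_x-b'_x}-1\big)+o(1).$$
The $b_x'$ are bounded independently of $M_2$ and $N$. Each summand is therefore uniformly bounded above and tends to $-\infty$ as $|l_x|\to\infty$. At $x'=(\sigma_1,\sigma_2/2)$, we have $\ell_x(q'')=(d''_{11}-\sigma_1\sigma_2d''_{12})/2$. Hence $\max_x|l_x|\ge\lambda M_2$, and the sum is negative for large $M_2$. This proves (T2).

*Instability.* At $q=0$, the estimate $\dot p=X^0(p)+O(1/N)+o(1)$ holds in $C^1$ near $p=0$. For large $N$ and then large $R$, the matrix $\partial_p\dot p(0)$ thus has an eigenvalue with positive real part. As $\beta\to0$, the $q$-rows of $X'(\phi^*)$ tend to zero while the $p$-rows stay fixed. An eigenvalue with positive real part therefore persists. ∎

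**Lemma 5 (Feasibility).** There is a constant $\Gamma$ such that the following holds for large $R$ and every $\beta>0$. After subtracting $\Gamma$ from all intercepts, $F$ and $f^{(t)}$ are finite and smooth for positive weights and $\phi$ near $\mathcal K$.

*Proof.* Put $v(x)=(e^{z_{ic}(x)})_{i,c}\in\mathbb R^4$. Since $\gamma^*$ and $p$ are bounded, we can choose $\Gamma$ with $v(\mathsf A)\in(0,1/2]^4$ on $\mathcal K$.

For each $(i,c)$, take a point of $\mathsf W$ with $x_i=c$. There $z_{ic}=R+O(1)$, and the other three logits are at most $R/2+O(1)$. Thus $v(x)-v(\mathsf A)=e^{R+O(1)}(\mathbf e_{ic}+o(1))$, where $\mathbf e_{ic}$ is a coordinate vector. So $\mathbf 1-v(\mathsf A)$ is a combination of these four independent vectors with positive coefficients of order $e^{-R}$. It follows that $\mathbf 1$ is interior to the convex hull of the $v(x)$.

The EL dual function $\boldsymbol\lambda\mapsto\sum_{i,j}\log(1+\boldsymbol\lambda^\top(v(x_{ij})-\mathbf 1))$ then has a bounded domain, tends to $-\infty$ at the boundary, and has a negative definite Hessian. Its maximizer and the resulting positive EL masses are smooth in $\phi$, by the implicit function theorem. ∎

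### B.3 Proof of Theorem 1

Use $u=\log\pi\in\mathbb R^{mC}$, extending the formulas to unnormalized weights. At $\zeta^*$, the matrix $\partial_uU$ has blocks
$$\operatorname{diag}(\pi_i)^{-1}\,\mathbb E_i[\operatorname{diag}(w_i)-w_iw_i^\top].$$
It is self-adjoint and positive semidefinite in the $\pi$-weighted inner product. It is also the restriction of $J$ to the intercept coordinates, so its eigenvalues are at most $\omega<1$. Hence (T1) holds near $\zeta^*$.

Both $U$ and $\mathcal L$ depend only on $\phi+(u,0)$. Let $\psi(\phi)=\phi+(\bar u(\phi),0)$. Differentiating the fixed-point equation gives $\psi'=I+J\psi'$ at $\phi^*$. Therefore
$$X'(\phi^*)=-H(I-J)^{-1}.$$
Equip $\mathcal V$ with $\langle v,v'\rangle_*=v^\top H^+v'$, where $H^+$ is the pseudoinverse. The product $H^+H$ projects onto $\mathcal V$. For $v\in\mathcal V$ and $\tilde v=(I-J)^{-1}v$, this gives
$$\langle v,X'(\phi^*)v\rangle_*=-v^\top\tilde v=-\|\tilde v\|^2+\tilde v^\top J\tilde v\le-(1-\omega)\|\tilde v\|^2.$$
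So $\langle\phi-\phi^*,X(\phi)\rangle_*\le-\lambda\|\phi-\phi^*\|_*^2$ on a small ball, and this ball is a trap.

Apply Lemma 1 and put $\Delta_s=\|\hat\phi^{(s)}-\phi^*\|_*^2$. Outside the exceptional event, (12) and Young's inequality give
$$\Delta_{s+1}\le(1-\lambda\alpha)\Delta_s+A\alpha\big(\theta^{2s}+\alpha^2+\|Z^{(s)}\|^2\big),\qquad s<t.$$
Unrolling shows that the expectation of $\Delta_t$ outside that event is at most $A(e^{-\lambda\alpha t}+\alpha)$. By (11) and the moment bound on $Z$, the same bound holds for the squared distance to $\zeta^*$. The exceptional event adds at most $Ate^{-c_0/\alpha}$ to the truncated expectation.

Finally, $\nabla\tilde f^{(t)}(\phi^{(t)})$ is a bounded, shift-invariant function of $\zeta^{(t)}$. It is smooth near $\zeta^*$ and vanishes there, so its squared norm is at most $A\min\{1,\operatorname{dist}(\zeta^{(t)},\zeta^*)^2\}$. ∎

### B.4 Proof of Theorem 2

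**Part (a).** As $R\to\infty$, we have $\kappa_i=\mathbb E_i\operatorname{sech}^2(Rx_i)\to\kappa$ and $\bar h_i\to(B,0,0)$. Since $\kappa$ and $B$ were decreased, the original bounds hold for large $R$. Fix such an $R$, large enough also for Lemmas 4 and 5, and then take $\beta$ small as in Lemma 4. If the original $B$ is at least $\sqrt3$, every $|x_0|$ is strictly below it, so a small $\beta$ also gives the feature bound. Lemma 2 proves the rest.

**Part (b).** Let $\Phi$ be the full-batch map on $(\phi,u)$. The expansion (13), with $\chi=0$, also holds in $C^1$ near $\zeta^*$. Indeed, differentiating (2) shows that the largest derivative norm $\mathsf d$ of the displacements $\phi_{i,e}-\phi$ satisfies $\mathsf d\le A\alpha(1+\mathsf d)$. So $\mathsf d=O(\alpha)$, and the surrogate gradients have locally bounded second derivatives in all their arguments.

Use coordinates $v=\phi-\phi^*$ and $o=u-\bar u(\phi)$. At $\alpha=0$, the set $\{o=0\}$ is invariant, and the derivative in $o$ at $\zeta^*$ is $\operatorname{diag}(\kappa_1,\kappa_2)$. Given $\epsilon>0$, take a small closed ball in these coordinates and a small $\alpha_0$. Differences between two points of the ball then evolve according to
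$$\|\Delta v^{\rm new}-(I+\alpha X'(\phi^*))\Delta v\|\le\alpha(\epsilon\|\Delta v\|+A\|\Delta o\|),$$
$$\|\Delta o^{\rm new}\|\le\epsilon\|\Delta v\|+\theta\|\Delta o\|,$$
where $A$ and $\theta<1$ do not depend on $\epsilon$.

By Lemma 4, we can choose $\lambda>0$ below the largest real part of an eigenvalue of $X'(\phi^*)$ and different from all the real parts. Split $\mathcal V=\mathcal V_+\oplus\mathcal V_-$ according to whether the real part is above or below $\lambda$. There are adapted norms and $\lambda'>0$ such that, for small $\alpha$, the map $I+\alpha X'(\phi^*)$ multiplies norms by at least $1+\alpha(\lambda+\lambda')$ on $\mathcal V_+$ and by at most $1+\alpha(\lambda-\lambda')$ on $\mathcal V_-$. Use $\|v\|=\|v_+\|+\|v_-\|$ in the preceding estimates.

Put $A'=A/(1-\theta)$, take $\epsilon\le\lambda'/(1+A')$, and define
$$\Xi=\|\Delta v_+\|-\|\Delta v_-\|-A'\alpha\|\Delta o\|.$$
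The estimates give $\Xi^{\rm new}\ge(1+\alpha\lambda)\Xi$. Two orbits that stay in the ball forever must therefore start with $\Xi\le0$. The closed set of such starting points meets each translate of $\mathcal V_+$ at most once. By Fubini's theorem, it is null.

The map $\Phi$ is real analytic, and its Jacobian determinant at $\zeta^*$ tends to $\kappa_1\kappa_2>0$ as $\alpha\to0$. Its critical set is thus null, so preimages of null sets are null. Hence almost no orbit eventually stays in the ball.

The same holds at each of the four relabelings of $\zeta^*$. Steps in $\phi$ have size $O(\alpha)$, so an orbit cannot jump between these balls. Their radius does not depend on $\alpha$, which proves (b).

**Parts (c) and (d).** Apply the shift of Lemma 5. We use three facts from [1, Section 2.2 and Lemmas 1–2], valid where the EL masses are smooth:

1. Every critical point of $f^{(t)}$ is a critical point of $\tilde f^{(t)}$.
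2. $\nabla_\phi F(\zeta^{(t)})=\nabla f^{(t)}(\phi^{(t)})$.
3. $F(\zeta^{(t+1)})-F(\zeta^{(t)})\le f^{(t)}(\phi^{(t+1)})-f^{(t)}(\phi^{(t)})$.

Consider the compact graph $\{(\bar u(\phi),\phi):\phi\in\mathcal K\}$. On it, the surrogate gradient is $-X\ne0$. By the first two facts, $\nabla_\phi F\ne0$. Also $\mathcal L<\mathcal L(\zeta^*)$, since equality would give a global maximum of $\mathcal L$ and hence $X=0$. By (14), $F>F(\zeta^*)$.

All four quantities in (6) are therefore bounded below on a neighborhood of the graph, including under small additional shifts. Let $\mathcal K'$ be a small closed ball on which all inequalities defining $\mathcal K$ are strict. Let $\mathcal U$ be the product of the interior of $\mathcal K'$, the interior of $\mathcal B$, and a small open ball of additional shifts.

Choose $\varsigma$ and $\alpha_0$ small and $t_0$ large. Outside its exceptional event, Lemma 1 keeps all iterates in a compact subset of the region of Lemma 5, and in the above neighborhood from round $t_0$ on. This proves (d). With full batches the exceptional event is empty, and (13) gives the lower bound on the step length after decreasing $c_0$. This proves (c). ∎

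### B.5 Proof of Corollary 1

Along the run, $\|\nabla f^{(t)}(\phi^{(t)})\|^2\le A$. By (6), Assumption 4 holds with $\Gamma_2=A/c_0^2$, taking $\varepsilon^{(t)}=A$ for $t<t_0$ and zero afterwards. The left side of (3) is $\Theta(1)$ by the same two bounds.

Both objectives are uniformly Lipschitz near the iterates, so Assumption 5 holds with $\delta^{(t)}=O(\alpha)$. This gives $\bar\delta_T=O(1)$.

Conversely, the third fact above and (13) show that every admissible sequence satisfies
$$\delta^{(t)}\ge F(\zeta^{(t+1)})-F(\zeta^{(t)})+\alpha\|\nabla\tilde f^{(t)}(\phi^{(t)})\|^2-O(\alpha^2).$$
Since $F$ is bounded along the run, summing gives
$$\sum_{t<T}\delta^{(t)}\ge c_0^2\alpha(T-t_0)-O(1+\alpha^2T).$$
For $\alpha=\Theta(T^{-1/2})$, this yields $\bar\delta_T=\Omega(1)$. ∎
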